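# Omnibus kernel two-sample tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized kernel test of Song & Chen gains power from one pattern in the kernel matrix that the maximum mean discrepancy overlooks. We determine what it costs to use every pattern at once. For Gaussian populations in dimension $d$, with arbitrary means and nonsingular covariances, we construct a single test that detects every alternative that some test of the kernel matrix, designed with knowledge of both populations, detects from $n$ observations per sample. It needs $O(nd^{1/2})$ observations when $d\le n$, and $n^{3/2+o(1)}$ observations however large $d$ is. No test can achieve this with $o\{n\min(n,d)^{1/2}\}$ observations. The size of the new test is controlled for all distributions. The proof identifies three kinds of pattern and shows that, when they are absent, the kernel matrix carries asymptotically no evidence against the null hypothesis.

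## 1. Introduction

### 1.1 Background

Given independent samples from distributions $P$ and $Q$ on $\mathbb R^d$, a kernel two-sample test decides whether $P=Q$ from the matrix of kernel values between the pooled observations. For the Gaussian kernel, this matrix is equivalent to the matrix of Euclidean distances. Energy, ball-divergence and graph-based tests use the same information.

The maximum mean discrepancy (MMD) of Gretton et al. (2012) reduces the matrix to one contrast. Song & Chen (2024), building on Chen & Friedman (2017), observed that in high dimensions a change of scale moves the two within-sample averages in opposite directions, so that their effects on the MMD nearly cancel. Their statistic, $\mathrm{GPK}=Z_W^2+Z_D^2$, adds to the standardized MMD $Z_W$ a component $Z_D$ that responds to this pattern. Their aim was a test with power against a wide range of alternatives.

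### 1.2 A problem of GPK

Take centred bivariate Gaussian populations with covariances $\mathrm{diag}(1,s)$ and $\mathrm{diag}(1,4s)$. Distances determine the sample up to a rigid motion. An affine-invariant permutation test of equal covariances is therefore a function of the kernel matrix, and its power does not depend on $s$. Yet at any fixed sample size, as $s\to0$, GPK and its permutation distribution converge to those of the first coordinate alone, for which the null hypothesis holds.

One could add a third component, and then a fourth. To ask whether this process ends, and at what cost, fix $\epsilon\in(0,1/2)$. A *distance test* is a function of the distance matrix and the sample labels. It has level $\epsilon$ if it rejects with probability at most $\epsilon$ whenever $P=Q$, Gaussian or not.

**Definition.** A pair $(P,Q)$ is *$n$-detectable* if some level-$\epsilon$ distance test, which may depend on $P$ and $Q$, has power at least $1-\epsilon$ with $n$ observations per sample. Let $N^*(n,d)$ be the least $N$ such that one level-$\epsilon$ distance test, with $N$ observations per sample, has power at least $1-\epsilon$ against every $n$-detectable pair of nonsingular Gaussian distributions on $\mathbb R^d$.

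### 1.3 Related works and our contribution

Ramdas et al. (2015), Yan & Zhang (2023) and Gao & Shao (2023) describe what particular kernel statistics detect in high dimensions. Hagrass et al. (2024) obtain minimax rates for regularized kernel tests. Chen & Qin (2010) and Li & Chen (2012) test means and covariances. None of these results bounds what an arbitrary function of the kernel matrix can detect at a given alternative. Bounds of that kind are known for related problems, such as distinguishing Wishart from Gaussian matrices (Bubeck et al., 2016; Eldan & Mikulincer, 2020).

The competitive form of the definition is due to Acharya et al. (2012), who studied label-invariant tests for categorical data. For Gaussian data, the lower bound of Cai & Ma (2013) implies that competing with *all* tests takes at least order $nd$ observations. We know of no earlier upper bound on $N^*(n,d)$ that is free of $d$.

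**Theorem 1.** *There are constants $c,C>0$, depending only on $\epsilon$, such that for every $\eta>0$ and all $n\ge n_0(\epsilon,\eta)$,*
$$
cnd^{1/2}\le N^*(n,d)\le Cnd^{1/2}\quad(d\le n),\qquad 
cn^{3/2}\le N^*(n,d)\le n^{3/2+\eta}\quad(d\ge n).
$$

No condition is placed on the means, on the spectra or on the growth of $d$.

Several tools are borrowed. Lemma 3(i) is the range-finder estimate of Halko et al. (2011). The composed kernels resemble the cycle estimators of Kong & Valiant (2017), and the first group of contrasts adapts the statistics of Chen & Qin and Li & Chen. Lemma 5 uses integration by parts as in Malliavin calculus (Nualart, 2006). The second-moment arguments follow the classical mixture method (Ingster & Suslina, 2003).

## 2. A New Test

### 2.1 Notation

Let $P=N(\mu_1,\Sigma_1)$ and $Q=N(\mu_2,\Sigma_2)$, and put
$$
\delta=\mu_2-\mu_1,\quad \Sigma=(\Sigma_1+\Sigma_2)/2,\quad H=(\Sigma_1-\Sigma_2)/2,\quad \Delta=\Sigma^{-1/2}H\Sigma^{-1/2}.
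$$
For the analysis, choose coordinates in which $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Let $e(z)=\sum_j\lambda_j^2/(\lambda_j+z)^2$. Then $e(z)$ decreases, $z^2e(z)$ increases, and
$$
\#\{j:\lambda_j\ge z\}\le4e(z),\qquad \sum_{\lambda_j<z}\lambda_j^2\le4z^2e(z).\tag{1}
$$

Fix $\eta\in(0,1/4]$ and $k=\lceil4/\eta\rceil$. Call the dimension *moderate* if $d\le n^{1+2\eta}$, and then set $m=d$. Otherwise call it *high*, and set $m=\lceil n^{1+\eta}\rceil$. Let $p_0=C_km$, with the integer $C_k$ fixed in Section 2.3. In high dimensions define $\tau>z_1>z_2$, for large $n$, by
$$
e(\tau)=32n,\qquad e(z_1)=m/64,\qquad e(z_2)=16p_0.
$$
In moderate dimensions set $z_2=0$; $\tau$ and $z_1$ are not needed.

Limits are taken as $n\to\infty$, with $d$, $P$ and $Q$ varying freely. The test has $N$ observations per sample, where
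$$
\ell=N/(nm^{1/2}+mn^{1/2})\to\infty.\tag{2}
$$
Put $r=\lceil\log\ell\rceil$, $M=\lfloor N/r^4\rfloor$ and $\zeta=(nm^{1/2}+mn^{1/2})/M$. We write $x\lesssim y$ if $x\le Cr^Cy$ with $C$ depending only on $\eta$. Any quantity $\lesssim\zeta^c$, with $c>0$ fixed, tends to zero.

From fresh observations we form three kinds of point:

- *reference points* $\xi=(X-X'+Y-Y')/2\sim N(0,\Sigma)$;
- *centred points* $x=(X-X')/\surd2$ and $y=(Y-Y')/\surd2$;
- *differences* $Y-X\sim N(\delta,2\Sigma)$.

All inner products among these are functions of distances.

A matrix whose rows are reference points has the form $\Xi=W\Sigma^{1/2}$, with $W$ standard Gaussian. Used as *anchors*, its rows assign the features $\Xi x=W\Sigma w$ to a point $x=\Sigma^{1/2}w$. Let $\Pi_\Xi$ be the orthogonal projection onto the column space of $\Sigma W^T$. For $m$ anchors, put
$$
\bar\Pi=E(\Pi_\Xi),\qquad F=I-(I-\bar\Pi)^k.
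$$
Changing the sign of a coordinate preserves the law of $\Xi$, so $\bar\Pi$ and $F$ are diagonal, with entries in $[0,1]$. In moderate dimensions both equal $I$.

### 2.2 Three patterns in moderate/high dimensions

The first pattern is a regularized discrepancy in covariance or mean, the counterpart of $Z_W$:
$$
a=\|(\Sigma+z_2I)^{-1/2}H(\Sigma+z_2I)^{-1/2}\|_F,\qquad a_0=\|(\Sigma+z_2I)^{-1/2}\delta\|.
$$

The second is a difference in spread outside the leading directions:
$$
t_j=z_1^{-j-1}\,\mathrm{tr}\{\Sigma^{j+1}(I-F^2)\Delta\}\qquad(0\le j<k),
$$
with $t_j=0$ in moderate dimensions. Here $t_0$ is the counterpart of $Z_D$.

The third concerns the principal axes. Take a *pilot* $W\Sigma^{1/2}$ of $M$ reference points, let the orthogonal matrix $O$ diagonalize its Gram matrix $W\Sigma W^T$, and put
$$
\Theta=M^{-1}O^TWF\Delta FW^TO.
$$
The entry $\Theta_{ii}$ compares the variances along the $i$th axis. Off-diagonal entries will matter only through their fourth powers, because distances do not reveal which way each axis points. This is why Theorem 1 has $d^{1/2}$ in place of $d$.

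### 2.3 An omnibus kernel two-sample test

Every component applies the following rule, which standardizes by the variance under exchanges of the two samples.

**Lemma 1.** *Let $V_1,\dots,V_L$ be independent copies of a random vector $V$, and reject when*
$$
\sum_{s\ne t}\langle V_s,V_t\rangle>r\Big\{2\sum_{s\ne t}\langle V_s,V_t\rangle^2\Big\}^{1/2}.
$$
*If $V$ is symmetric about zero, the rejection probability is at most $r^{-2}$. If $L\ge r^2$ and $\|EV\|^2>r^2\|\mathrm{cov}(V)\|_F/L$, the acceptance probability is at most $Cr^{-2}$.*

Unless stated otherwise, $L=\lfloor M/m\rfloor$. Each copy of $V$ uses fresh data, and singular matrices are inverted in the Moore–Penrose sense.

We need two random bilinear kernels. Draw $m$ anchors, with feature map $u$, and $b=200m$ further reference points $\xi_l$. Let $\hat\Gamma$ be the least squares coefficient matrix of $\xi_l$ on $u(\xi_l)$, and define
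$$
\kappa_1(x,x')=(b-m-1)\,u(x)^T\Big\{\sum_lu(\xi_l)u(\xi_l)^T\Big\}^{-1}u(x'),\qquad 
\kappa_2(x,x')=\langle x,x'-\hat\Gamma u(x')\rangle.
$$
The *matrix* $\hat A$ of a kernel is defined by $\kappa(\Sigma^{1/2}w,\Sigma^{1/2}w')=w^T\hat Aw'$. By Lemma 4, the matrices of $\kappa_1$ and $\kappa_2$ have means $\bar\Pi$ and $\Sigma(I-\bar\Pi)$.

Independent kernels are composed as $b^{-1}\sum_l\kappa(x,\xi_l)\kappa'(\xi_l,x')$, using $b$ fresh reference points. Composition multiplies the mean matrices. Linear combinations of compositions therefore give a kernel $\kappa_F$ with mean matrix $F$, and kernels $\kappa^{(j)}$ with mean matrices
$$
\Sigma^{j+1}(I-F^2)=\{\Sigma(I-\bar\Pi)\}^{j+1}(I-\bar\Pi)^{k-j-1}(I+F).
$$
Choose $C_k$ so that each of these uses at most $p_0/2$ reference points. For a function $h$, write $\mathcal Dh=(2b)^{-1}\sum_{l\le b}\{h(x_l)-h(y_l)\}$, with fresh centred points.

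*Group 1.* Draw $m_1$ anchors, where $m_1=d$ in moderate dimensions and $m_1=1024p_0$ in high dimensions. Whiten their features by the sample covariance of $M$ reference points, and keep the resulting map $u=Ax$ fixed. From a batch of $200m_1$ centred points of each sample, and as many differences, form five contrasts $V$:

1. the between-sample difference of the second-moment matrices of $u$;
2. the difference of the least squares coefficient matrices of the centred points on $u$;
3. the difference of the unbiased residual covariance matrices in these regressions;
4. the mean of $u$ over the differences;
5. the intercept in the regression of the differences on their features.

*Group 2.* For each $j<k$, take $V=\mathcal D\{x\mapsto\kappa^{(j)}(x,x)\}$, with a fresh kernel for each copy.

*Group 3.* Draw $r$ independent pilots. For each pilot $\xi_1,\dots,\xi_M$, kept fixed, let
$$
\hat\Theta=M^{-1}O^T\big[\mathcal D\{x\mapsto\kappa_F(\xi_i,x)\kappa_F'(\xi_j,x)\}\big]_{i,j\le M}\,O,
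$$
with fresh independent kernels $\kappa_F,\kappa_F'$ for each copy. One contrast is the diagonal of $\hat\Theta$. The other is the entrywise product of two independent averages of $\lfloor M/m\rfloor$ copies of $\hat\Theta$; for this contrast use $L=r^2$.

The *omnibus test* rejects if any of these $5+k+2r$ components rejects. It uses $O(r^3M)$ observations, which is at most $N$ for large $n$. It is invariant to rigid motions and to a common change of scale, so it is a function of the Gaussian kernel matrix at any bandwidth.

## 3. Asymptotics and Optimality

### 3.1 Completeness of the three patterns

Put $\gamma=m^{1/2}/M+m^2/M^2$, so that $n\gamma\le\zeta+\zeta^2$. The following conditions say that the patterns are too weak for the omnibus test.

**Condition 1.** $a^2\lesssim m/M$ and $a_0^2\lesssim m^{1/2}/M$.

**Condition 2.** $t_j^2\lesssim m/M+m^3/M^2$ for $0\le j<k$.

**Condition 3.** With probability tending to one, $\sum_i\Theta_{ii}^2+(\sum_{i,j}\Theta_{ij}^4)^{1/2}\lesssim\gamma$.

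Let $\mathrm{TV}_n$ be the total variation distance between two laws of the distance matrix of $n$ observations per sample: the law under $(P,Q)$, and the law when both populations are $N(0,\Sigma)$.

**Theorem 2.** *Under (2) and Conditions 1–3, $\mathrm{TV}_n\to0$.*

The proof is in Supplement B. Repeated integration by parts removes the effect of the weak directions. An average over the orientations of the principal axes then deals with the strong ones.

### 3.2 Power and a matching lower bound

**Theorem 3.** *Assume (2). The size of the omnibus test is at most $(5+k+2r)/r^2$ for every distribution $P=Q$. Its power tends to one along every sequence of Gaussian pairs with $\liminf\mathrm{TV}_n>0$.*

**Theorem 4.** *For all large $n$ and every $d$, a level-$\epsilon$ test with power at least $1-\epsilon$ against all $n$-detectable Gaussian pairs needs at least $cn\min(n,d)^{1/2}$ observations per sample, where $c=c(\epsilon)>0$. This holds even if the test sees the raw data.*

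The proofs are in Supplements C and D.

*Proof of Theorem 1.* The lower bounds are Theorem 4. An $n$-detectable pair has $\mathrm{TV}_n\ge1-2\epsilon$. Since Theorem 3 covers every sequence of pairs, $N^*(n,d)\le N$ eventually whenever (2) holds.

For $d\le n$, the denominator in (2) is at most $2nd^{1/2}$. If $N^*/(nd^{1/2})$ diverged along a sequence with $n\to\infty$, the choice $N=N^*-1$ would give a contradiction. For every $d$, the denominator is at most $2n^{3/2+2\eta}$, so $N^*\le n^{3/2+3\eta}$ eventually. Replacing $\eta$ by $\eta/3$ completes the proof. ∎

**Remark 1.** Some model for the alternatives is necessary. Take a finite set with all pairwise distances distinct, and let $P$ and $Q$ be uniform on complementary halves. The distances identify the sampled points, so the pair is $n$-detectable for a fixed $n$. If the halves are chosen at random and the set has far more than $N^2$ points, no single test based on $N$ observations has appreciable power.

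**Remark 2.** The constants in the construction are large, and we claim nothing about small samples. We do not know whether the factor $n^\eta$ can be removed.

## Supplementary material

### A. Preliminary lemmas

We use Gaussian concentration, the Gaussian Poincaré inequality, the Hanson–Wright inequality, and the equivalence of $L^q$ norms for Gaussian polynomials of fixed degree. We also use the standard bound
$$
\|AW^T\|\lesssim\|A\|_F+p^{1/2}\|A\|\quad\text{in each fixed }L^q,\tag{3}
$$
for a fixed matrix $A$ and a standard Gaussian matrix $W$ with $p$ rows. See Vershynin (2018) and Nualart (2006).

*Proof of Lemma 1.* Let $S$ be the left side of the rejection rule and $rS_*$ the right side. If $V$ is symmetric, condition on the $V_s$ up to sign. Then $S$ has mean zero and variance $S_*^2$, and Chebyshev's inequality applies. In general, with $\theta=EV$ and $\mathcal C=\mathrm{cov}(V)$,
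$$
ES=L(L-1)\|\theta\|^2,\quad \mathrm{var}(S)\le2L^2\|\mathcal C\|_F^2+4L^3\theta^T\mathcal C\theta,\quad ES_*^2\le2L^2\|\mathcal C+\theta\theta^T\|_F^2.
$$
Under the stated conditions, the events $S\le ES/2$ and $rS_*\ge ES/2$ each have probability $O(r^{-2})$. ∎

**Lemma 2.** *Let $Y$ have $p$ independent Gaussian rows whose covariances have norm at most $2$ and trace in $[D/2,2D]$. Suppose $D\ge16p$ and $\|EY\|^2\le D$. Then $\|(YY^T)^{-1}\|\le C/D$ in $L^q$ for $1\le q\le D/20$.*

*Proof.* For a unit vector $v$, the covariance of $Y^Tv$ has norm at most $2$ and trace at least $D/2$. Concavity of the logarithm gives $E\exp(-s\|Y^Tv\|^2)\le(1+4s)^{-D/8}$, whatever the mean. With $s=1/(32t)$, this yields $\mathrm{pr}(\|Y^Tv\|^2\le4tD)\le(Ct)^{D/8}$.

For small $t$, concentration and a $1/2$-net give $\mathrm{pr}(\|Y\|^2>D/t)\le\exp(-cD/t)$. A $t$-net of the sphere then gives
$$
\mathrm{pr}\{\lambda_{\min}(YY^T)\le tD\}\le(3/t)^p(Ct)^{D/8}+\exp(-cD/t)\le(C't)^{D/16}.
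$$
Integrating this tail proves the lemma. ∎

**Lemma 3.** *In high dimensions the following hold in each fixed $L^q$.*

*(i) If $\Xi$ has $p=64e(z)\ge m$ rows, then $\|\Pi_\Xi^\perp\Sigma\|\lesssim z$ and $\|\Pi_\Xi^\perp\Sigma\|_F\lesssim zp^{1/2}$.*

*(ii) If $\Xi$ has at most $p_0$ rows, then $\|\Pi_\Xi\Delta\Pi_\Xi\|_F\lesssim a$.*

*In moderate dimensions (ii) also holds, and $\Pi_\Xi^\perp=0$ for $d$ anchors.*

*Proof.* The last statement is immediate. Let subscripts $h$ and $t$ denote the coordinates with $\lambda_j\ge z$ and $\lambda_j<z$.

(i) By (1), $W_h$ has at most $p/16$ columns, so $\|(W_h^T)^+\|\lesssim p^{-1/2}$ by Lemma 2. Since $\Pi_\Xi^\perp\Sigma W^T=0$,
$$
\Pi_\Xi^\perp\Sigma_h=-\Pi_\Xi^\perp\Sigma_tW_t^T(W_h^T)^+.
$$
By (1) and (3), this has norm $\lesssim z$, and its rank is at most $p$. The remaining part, $\Pi_\Xi^\perp\Sigma_t$, is bounded by (1).

(ii) We may take exactly $p_0$ rows. Put $z=z_2$ and $J=W\Sigma^2W^T$. Since $J\succeq z^2W\Sigma^2(\Sigma+zI)^{-2}W^T$, Lemma 2 gives $\|J^{-1}\|\lesssim1/(z^2m)$. The matrix $J^{-1/2}W\Sigma$ has orthonormal rows, so
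$$
\|\Pi_\Xi\Delta\Pi_\Xi\|_F\le\|\Delta_{hh}\|_F+2\|J^{-1}\|^{1/2}\|W_t\Sigma_t\Delta_{th}\|_F+\|J^{-1}\|\,\|W_tBW_t^T\|_F,
$$
where $B=\Sigma_t\Delta_{tt}\Sigma_t$. The definition of $a$ gives
$$
\|\Delta_{hh}\|_F\lesssim a,\quad\|\Sigma_t\Delta_{th}\|_F\lesssim za,\quad\|B\|_F\lesssim z^2a,\quad
|\mathrm{tr}B|\le\|\Sigma_t\|_F\|H_{tt}\|_F\lesssim z^2m^{1/2}a.
$$
Now use $E\|W_t\Sigma_t\Delta_{th}\|_F^2=p_0\|\Sigma_t\Delta_{th}\|_F^2$, the bound $E\|W_tBW_t^T\|_F^2\le2p_0^2\|B\|_F^2+p_0(\mathrm{tr}B)^2$, and Hölder's inequality. ∎

**Lemma 4.** *The kernels of Section 2.3 have the stated mean matrices. Let $\hat A$ be the matrix of $\kappa_F$ or, in high dimensions, of $z_1^{-j-1}\kappa^{(j)}$. Then $\|\hat A\|\lesssim1$ and $\|\hat A\|_F\lesssim m^{1/2}$ in $L^8$. If $\Xi$ contains all reference points used, then $\hat A=c\Sigma+\Pi_\Xi\hat A_0\Pi_\Xi$ for some $\hat A_0$ and a nonrandom $c$, with $c=0$ for $\kappa_F$.*

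*Proof.* Condition on the anchors. Write their projection as $\Pi=BB^T$, where $B$ has orthonormal columns. Let $W\Sigma^{1/2}$ hold the $b$ further points, and put $U=WB$. The matrices of $\kappa_1$ and $\kappa_2$ are
$$
(b-m-1)B(U^TU)^{-1}B^T,\qquad \Sigma\Pi^\perp-\Sigma\Pi^\perp W^TU(U^TU)^{-1}B^T.
$$
Their conditional means are $\Pi$ and $\Sigma\Pi^\perp$, by the inverse Wishart mean and the independence of $U$ and $W\Pi^\perp$. Lemmas 2 and 3(i), with (3), give the norm bounds for $\kappa_1$ and $\kappa_2/z_1$.

A composition has matrix $\hat AW^TW\hat A'/b$, with independent factors. Its rank is at most $b$, so (3) shows that the bounds persist. Finally, $\kappa_1$, $\kappa_2-\langle x,x'\rangle$ and all compositions are bilinear in $\Xi x$ and $\Xi x'$. ∎

Writing $F\Delta F=E(\hat F\Delta\hat F')$ for the matrices of two independent copies of $\kappa_F$, we obtain from Lemmas 3(ii) and 4 that
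$$
\|F\Delta F\|_F\lesssim a,\qquad|\mathrm{tr}(F\Delta F)|\lesssim m^{1/2}a.\tag{4}
$$

### B. Proof of Theorem 2

Subtract $\mu_1$ from all observations and stack them in a $2n\times d$ matrix $Z$. The distances are functions of $K=ZZ^T$, so it suffices to compare laws of $K$. Let $I_1$ and $I_2$ be the diagonal indicator matrices of the two samples, and put $G=I_1-I_2$.

We first show that the law of $K$ changes by $o(1)$ in total variation when the populations are replaced by
$$
N(0,\Sigma+FHF),\qquad N(0,\Sigma-FHF).\tag{5}
$$
These are nonsingular for large $n$, by (4). In moderate dimensions only the mean changes, at a Kullback–Leibler cost $\lesssim na_0^2\lesssim\zeta$. Sections B.1 and B.2 treat high dimensions. There we rescale so that $\tau=1$, and put $\Omega=(\Sigma+I)^{-1}$. Monotonicity of $z^2e(z)$ gives $z_1^2\lesssim n/m$.

#### B.1 Smoothness of the Gram matrix

Let $Z$ have independent rows, the first $n$ from $N(0,S_1)$ and the rest from $N(t\delta,S_2)$, with $0\le t\le1$. Assume that
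$$
S_c\succ0,\qquad\|\Omega^{1/2}(S_c-\Sigma)\Omega^{1/2}\|_F\le a\qquad(c=1,2).\tag{6}
$$
Put $\Omega_c=(S_c+I)^{-1}$ and $Z^\circ=Z-EZ$. Since $a\to0$, we have $\Omega/2\preceq\Omega_c\preceq2\Omega$ eventually.

Let $\partial$ be the symmetric matrix of operators with $\partial_{ij}=\partial/\partial K_{ij}$ for $i\ne j$ and $\partial_{ii}=2\,\partial/\partial K_{ii}$. The gradient of $f(ZZ^T)$ in row $i$ is then $Z^T(\partial f)e_i$. A *word* is a matrix product of factors $\partial$, $I_1$, $I_2$ and $G$.

**Lemma 5.** *Let $\mathsf w$ be a word of bounded length containing at least one $\partial$. Let each of $x,y$ be either a fixed vector of norm $\lesssim n^{1/2}$, or $Zv$ with $v$ fixed and $\|\Omega^{-1/2}v\|\lesssim1$. For smooth compactly supported $f$ with $|f|\le1$,*
$$
|E\,\mathrm{tr}(\mathsf wf)(K)|\lesssim1,\qquad|E\,x^T(\mathsf wf)(K)y|\lesssim n^{1/2}.
$$

*Proof.* Put $\Phi_c=S_c\Omega_c^2$ and $J_c=Z\Phi_cZ^T$. Call the following matrices *basic*:
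$$
I_c,\qquad nJ_c^{-1},\qquad n^{-1}\{Z_1AZ_2^T-E(Z_1AZ_2^T)\}.
$$
Here $A$ is one of the matrices $\Omega_c^2$ and $\Phi_c$, and $Z_1,Z_2$ are chosen from $Z$, $Z^\circ$ and a fixed number of independent copies of $Z^\circ$.

*Step 1: basic matrices have norm $\lesssim1$ in each fixed $L^q$.* Since $0\preceq A\preceq2\Omega$ and $e(1)=32n$, (6) gives
$$
\|A^{1/2}S_cA^{1/2}\|\lesssim1,\qquad\|A^{1/2}S_cA^{1/2}\|_F\lesssim n^{1/2},\qquad\|(EZ)A^{1/2}\|\lesssim n^{1/2}a_0\to0.\tag{7}
$$
Apply the Hanson–Wright inequality to $v^TZ_1AZ_2^Tv'$, for $v,v'$ in a $1/4$-net of the unit sphere of $\mathbb R^{2n}$. This proves the claim for the third type.

For the second type, $\|S_c\Omega_c-\Sigma\Omega\|_F=\|\Omega_c-\Omega\|_F\to0$. Hence
$$
\mathrm{tr}(\Phi_cS_{c'})=\|S_c\Omega_c\|_F^2+\mathrm{tr}\{\Phi_c(S_{c'}-S_c)\}=32n+o(n),
$$
and $\|\Phi_c^{1/2}S_{c'}\Phi_c^{1/2}\|\le1+o(1)$. Lemma 2 therefore applies to $Z\Phi_c^{1/2}$.

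*Step 2: integration by parts.* If row $i$ belongs to sample $c$, the derivative of $h(ZZ^T)$ in that row along $\Phi_cZ^TJ_c^{-1}e_j$ is exactly $\partial_{ij}h$. For a vector field $g$ acting on that row,
$$
E(g^T\nabla_ih)=E\big[h\{g^TS_c^{-1}z_i^\circ-(\nabla_{Z'}g)^TS_c^{-1}z_i'\}\big].
$$
Here $Z'$ is a new independent copy of $Z^\circ$, and $\nabla_{Z'}$ differentiates with respect to $Z$ in the direction $Z'$. The last term averages over $Z'$ to the divergence of $g$.

Since $S_c^{-1}\Phi_c=\Omega_c^2$, summing over entries gives $E\,\mathrm{tr}(\mathsf M\,\partial h)=E\,\mathrm{tr}(\mathsf M^\sharp h)$ for a random matrix $\mathsf M$ and a matrix-valued $h(K)$, where
$$
\begin{aligned}
\mathsf M^\sharp=\sum_{c=1}^2\big\{&\mathsf MI_c(Z^\circ\Omega_c^2Z^T-Z'\Omega_c^2Z'^T)J_c^{-1}-(\nabla_{Z'}\mathsf M)I_cZ'\Omega_c^2Z^TJ_c^{-1}\\
&+\mathsf MI_cZ'\Omega_c^2Z^TJ_c^{-1}(Z'\Phi_cZ^T+Z\Phi_cZ'^T)J_c^{-1}\big\}.
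\end{aligned}
$$
For the matrices $\mathsf M$ used below, this is justified by replacing $J_c$ with $J_c+sI$ and letting $s\to0$, using Step 1.

The two matrices in the first parenthesis have the same expectation. Also, $\nabla_{Z'}$ maps a basic matrix to a polynomial in basic matrices. Start from $\mathsf M=I$ or $\mathsf M=yx^T$, and remove the factors $\partial$ one at a time. The two expectations in the lemma become $E\{f(K)\chi\}$, where $\chi$ is a sum of boundedly many terms $\pm\mathrm{tr}(\mathsf P)$ or $\pm\tilde x^T\mathsf P\tilde y$, respectively. Each $\mathsf P$ is a product of boundedly many basic matrices, and $\tilde x,\tilde y$ are $x,y$ with $Z$ possibly replaced by a copy of $Z^\circ$. The same identity for $f=1$ shows that $E\chi=0$.

*Step 3: the variance of $\chi$.* By (3) and (7), $\|Z_1AS_c^{1/2}\|\lesssim n^{1/2}$ in each fixed $L^q$. Differentiate one basic factor of a term with respect to the underlying standard Gaussian variables. The gradient has norm $\lesssim n^{-1/2}\|\mathsf B\|_F$, up to factors bounded in each $L^q$, where $\mathsf B$ is the cyclic product of the other factors.

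For $\mathrm{tr}(\mathsf P)$ we have $\|\mathsf B\|_F\lesssim n^{1/2}$. For $\tilde x^T\mathsf P\tilde y$, the matrix $\mathsf B$ has rank at most one and $\|\mathsf B\|_F\lesssim n$, while differentiating $\tilde x$ or $\tilde y$ contributes $\lesssim n^{1/2}$. The Poincaré inequality gives $E\chi^2\lesssim1$ and $E\chi^2\lesssim n$, respectively. ∎

#### B.2 Removing the mean and the weak directions

Fix $f$ as in Lemma 5. Such functions determine the total variation distance.

First take $S_c=\Sigma_c$, which satisfies (6) because $z_2\le1$, and vary the mean $t\delta$. Let $1_2$ be the indicator vector of the second sample. Split $\delta=S_2\Omega_2\delta+\Omega_2\delta$, and integrate by parts in the first piece:
$$
\frac d{dt}Ef(K)=E\{f(K)\,1_2^TZ^\circ\Omega_2\delta\}+E\{1_2^T(\partial f)Z\Omega_2\delta\}.
$$
Both terms are $\lesssim n^{1/2}a_0\lesssim\zeta^{1/2}$ in absolute value, the second by Lemma 5. So we may set $\delta=0$.

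Now put $H_t=tH+(1-t)FHF$ and $S_{1,2}=\Sigma\pm H_t$. These satisfy (6), since $F$ is a diagonal contraction. The stacked rows $\mathbf z$ have covariance $\mathbf S=I\otimes\Sigma+G\otimes H_t$.

By Fourier inversion, $f=\int f_T\,d\nu(T)$. Here $f_T(K)=\exp\{\mathrm{tr}(TK)/2\}$, the matrix $T$ is symmetric and purely imaginary, and $\nu$ has a rapidly decreasing density. Note that $\partial f_T=Tf_T$. With $\mathbf T=T\otimes I$ and $\varphi=Ef_T(K)$, Gaussian integration gives
$$
E(\mathbf z\mathbf z^Tf_T)=\varphi\mathbf C,\quad E(\nabla_{\mathbf z}^2f_T)=\varphi\mathbf R,\qquad
\mathbf C=(I-\mathbf{ST})^{-1}\mathbf S,\quad\mathbf R=(I-\mathbf{TS})^{-1}\mathbf T.
$$
For a word $\mathsf w$ and a $d\times d$ matrix $B$, define
$$
\mathcal H(\mathsf w,B)=\int\mathrm{tr}[\{\mathsf w(T)\otimes B\}\mathbf R]\,\varphi\,d\nu(T),
$$
where $\mathsf w(T)$ has $T$ in place of $\partial$. The Gaussian heat equation gives $dEf/dt=\mathcal H(G,H-FHF)/2$.

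We need two properties of $\mathcal H$. First, $\mathbf R=\mathbf T+\mathbf{TSR}$ gives
$$
\mathcal H(\mathsf w,B)=\mathrm{tr}(B)\,E\,\mathrm{tr}(\mathsf w\partial f)+\mathcal H(\mathsf w\partial,B\Sigma)+\mathcal H(\mathsf w\partial G,BH_t).\tag{8}
$$
Second, if $\mathsf w$ contains $\partial$, then
$$
|\mathcal H(\mathsf w,B)|\lesssim n^{1/2}\|\Omega^{1/2}B\Omega^{1/2}\|_*.\tag{9}
$$

To prove (9), it suffices to take $B=uv^T$ with $\|\Omega^{1/2}u\|=\|\Omega^{1/2}v\|=1$. The identities $\mathbf R=\mathbf T+\mathbf{TCT}$, $\mathbf{SR}=\mathbf{CT}$, $\mathbf{RS}=\mathbf{TC}$ and $\mathbf{SRS}=\mathbf C-\mathbf S$ give
$$
\mathbf R=(\mathbf S+I)^{-1}\{(I+\mathbf T)\mathbf C(I+\mathbf T)+\mathbf T-\mathbf S\}(\mathbf S+I)^{-1},
$$
where $(\mathbf S+I)^{-1}=\sum_cI_c\otimes\Omega_c$. Thus $\mathcal H(\mathsf w,B)$ is a sum of boundedly many terms of two forms. One is $E\{(Z\Omega_cu)^T(\mathsf w'f)Z\Omega_{c'}v\}$. The other is $E\,\mathrm{tr}(\mathsf w'f)$, multiplied by $v^T\Omega_{c'}\Omega_cu$ or $-v^T\Omega_cS_c\Omega_cu$. These multipliers are bounded and every $\mathsf w'$ contains $\partial$, so Lemma 5 proves (9).

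Put $B_0=(I+F)H(I-F)$. Its symmetric part is $H-FHF$, and $\mathbf R$ is symmetric, so $dEf/dt=\mathcal H(G,B_0)/2$. Applying (8) $k$ times,
$$
2\frac d{dt}Ef=\sum_{j<k}\big\{z_1^{j+1}t_j\,E\,\mathrm{tr}(G\partial^{j+1}f)+\mathcal H(G\partial^{j+1}G,B_0\Sigma^jH_t)\big\}+\mathcal H(G\partial^k,B_0\Sigma^k).
$$

Lemma 3(i) gives $\|\Sigma(I-\bar\Pi)\|\lesssim z_1$ and $\|\Sigma(I-\bar\Pi)\|_F\lesssim z_1m^{1/2}$. Since $I-F=(I-\bar\Pi)^k$, it follows that
$$
\|(I-F)\Sigma^j\Omega^{-1}\|\lesssim1\quad(j<k),\qquad\|(I-F)\Sigma^k\|_F\lesssim z_1^km^{1/2}.
$$
The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ now gives
$$
\|\Omega^{1/2}B_0\Sigma^jH_t\Omega^{1/2}\|_*\lesssim a^2,\qquad\|\Omega^{1/2}B_0\Sigma^k\Omega^{1/2}\|_*\lesssim az_1^km^{1/2}.
$$
By Lemma 5 and (9), uniformly in $t$ and $f$,
$$
\Big|\frac d{dt}Ef\Big|\lesssim(n/m)^{1/2}\sum_{j<k}|t_j|+n^{1/2}a^2+a(nm)^{1/2}(n/m)^{k/2}\lesssim\zeta^{1/2}.
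$$
The last step uses Conditions 1 and 2, and $(n/m)^{k/2}\le n^{-2}$. This completes the reduction to (5).

#### B.3 Averaging over orientations

This part applies in both regimes. Put $\Delta'=F\Delta F$. In whitened coordinates, (5) has covariances $I\pm\Delta'$. Replace them by $(I\mp\Delta')^{-1}$. By (4), the Kullback–Leibler cost is $\lesssim na^4\lesssim\zeta^2$.

Let $W$, $O$ and $\Theta$ be as in Section 2.2, and put $Y=O^TW$. Under $\mathrm{pr}_0$, let $U$ be a uniform $M\times M$ orthogonal matrix independent of $W$, with first $2n$ rows $U_0$. Then $UY$ is standard Gaussian. Let $\mathrm{pr}_1$ have density
$$
\Lambda=c_0\exp\{M\,\mathrm{tr}(GU_0\Theta U_0^T)/2\},\qquad c_0=\det(I-\Delta'^2)^{n/2}\le\exp(-n\|\Delta'\|_F^2/2).
$$
Under $\mathrm{pr}_1$ the rows of $UY$ are independent. The first $2n$ have covariances $(I\mp\Delta')^{-1}$, and the rest are standard.

The Gram matrix to be compared is $U_0(Y\Sigma Y^T)U_0^T$, and $Y\Sigma Y^T$ is diagonal. It is therefore unchanged when $U$ is replaced by $US$, for any $S=\mathrm{diag}(s_i)$ with $s_i=\pm1$. So it suffices to prove $E_0|\bar\Lambda-1|\to0$, where $\bar\Lambda$ is the average of $\Lambda$ over these replacements.

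*A moment generating function.* Write a $2n\times M$ standard Gaussian matrix as $TU_0$, with $T$ positive definite and independent of $U_0$. Orthogonal invariance and $\mathrm{tr}\,G=0$ give $E(TGT)=\alpha MG$ for a scalar $\alpha$.

Put $T=M^{1/2}(I+T_0)$. From $ET^2=MI$ we get $2E\,\mathrm{tr}\,T_0=-E\|T_0\|_F^2$. Moreover, $E\|T_0\|_F^2\le E\|T^2/M-I\|_F^2=2n(2n+1)/M$. Expanding $E\,\mathrm{tr}(TGTG)$ therefore gives $\alpha\ge1-2(2n+1)/M$.

Let $\Psi$ be symmetric with $\|\Psi\|_F^2\lesssim a^2+1/n$. Jensen's inequality in $T$ gives
$$
E_0\exp\{M\,\mathrm{tr}(GU_0\Psi U_0^T)/2\}\le\det(I-\Psi^2/\alpha^2)^{-n/2}\le\exp\{n\|\Psi\|_F^2/2+o(1)\},\tag{10}
$$
because $n^2\|\Psi\|_F^2/M$ and $n\|\Psi\|_F^4$ tend to zero for the matrices $\Psi$ used below.

*A likely event.* With $w_i$ the rows of $UY$, we have $\|\Theta\|_F^2=M^{-2}\sum_{i,j}(w_i^T\Delta'w_j)^2$. Under either law, (4) shows that the terms with $i=j$ have total mean $\lesssim ma^2/M$. The other terms have total mean at most $(1+Cn/M)\|\Delta'\|_F^2$ and variance $\lesssim a^4/M$. Also,
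$$
na^2(m/M+n/M+M^{-1/2})\lesssim\zeta^{3/2}.
$$
Hence the event $\mathcal E=\{\|\Theta\|_F^2\le\|\Delta'\|_F^2+\zeta/n\}$ has probability tending to one under both laws. On this event $\|\Theta\|_F^2\lesssim m/M+\zeta/n$, which makes both errors in (10) $\lesssim\zeta$ whenever $\|\Psi\|_F\le2\|\Theta\|_F$.

On $\mathcal E$, (10) with $\Psi=\Theta$ gives $E_0(\Lambda\mid Y)\le1+o(1)$. Let $\mathcal G$ be the intersection of $\mathcal E$ with the event in Condition 3. Both events depend only on $Y$, and $\mathrm{pr}_0(\mathcal G)\to1$. Therefore
$$
\mathrm{pr}_1(\mathcal G^c)\le\mathrm{pr}_1(\mathcal E^c)+\{1+o(1)\}\mathrm{pr}_0(\mathcal G^c)\to0.
$$

*The second moment.* Apply (10) with $\Psi=\Theta+S\Theta S$. On $\mathcal G$, the factor $c_0^2$ cancels $\exp(n\|\Theta\|_F^2)$ up to $1+o(1)$, and
$$
E_0(\bar\Lambda^2\mid Y)\le\{1+o(1)\}\,E_s\exp\Big(n\sum_{i,j}\Theta_{ij}^2s_is_j\Big)\le\{1+o(1)\}\exp\Big(n\sum_i\Theta_{ii}^2+Cn^2\sum_{i,j}\Theta_{ij}^4\Big).
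$$
The last step is the Hanson–Wright bound for random signs, valid because $n^2\sum\Theta_{ij}^4\to0$. The exponent is $\lesssim\zeta$ by Condition 3. Thus
$$
E_0\{(\bar\Lambda-1)^21_{\mathcal G}\}\le2+o(1)-2\,\mathrm{pr}_1(\mathcal G)\to0.
$$
Since $\mathcal G^c$ is negligible under both laws, $E_0|\bar\Lambda-1|\to0$. ∎

### C. Proof of Theorem 3

When $P=Q$, condition on the pilots and on the feature map of Group 1. Exchanging the $X$ and $Y$ observations behind the centred points and differences changes the sign of each contrast. For the product contrast, exchange them in one factor only. Each contrast is thus symmetric, and Lemma 1 gives the size bound.

For the power, suppose that the acceptance probability stays bounded away from zero along a subsequence. We verify Conditions 1–3 along it. Theorem 2 then contradicts $\liminf\mathrm{TV}_n>0$.

*Condition 1.* Given the map $A$ of Group 1, define
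$$
C_c=A\Sigma_cA^T,\qquad\Gamma_c=\Sigma_cA^TC_c^{-1},\qquad R_c=\Sigma_c-\Gamma_cC_c\Gamma_c^T.
$$
Define $C_0,\Gamma_0,R_0$ in the same way from $\Sigma$. Monotonicity of Schur complements gives $R_c\preceq2R_0$, and $R_0=\Sigma^{1/2}\Pi_\Xi^\perp\Sigma^{1/2}$.

With probability tending to one, $\|C_0-I\|\le1/4$ and, by Lemma 3(i), $\|R_0\|_F\lesssim z_2m^{1/2}$. For some $A$ in this event, none of the five contrasts meets the power condition of Lemma 1; otherwise the acceptance probability would tend to zero. Fix such an $A$.

The Wishart and least squares covariance formulas give the middle column below. Lemma 1 then gives the last column.

| Mean of $V$ | Bound on $\Vert\mathrm{cov}(V)\Vert_F$ | Bound on the squared norm of the mean |
|---|---|---|
| $C_1-C_2$ | $1$ | $m/M$ |
| $\Gamma_1-\Gamma_2$ | $\Vert R_0\Vert_F/m^{1/2}$ | $z_2m/M$ |
| $R_1-R_2$ | $\Vert R_0\Vert_F^2/m$ | $z_2^2m/M$ |
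| $A\delta$ | $m^{-1/2}$ | $m^{1/2}/M$ |
| $(I-\Gamma_0A)\delta$ | $\Vert R_0\Vert_F/m$ | $z_2m^{1/2}/M$ |

The second row uses $C_c\succeq I/2$, which follows from the first row. The fifth uses $\|A\delta\|\le1$, which follows from the fourth. Now
$$
2H=(\Gamma_1-\Gamma_2)C_1\Gamma_1^T+\Gamma_2(C_1-C_2)\Gamma_1^T+\Gamma_2C_2(\Gamma_1-\Gamma_2)^T+R_1-R_2,
$$
and $\delta=\Gamma_0A\delta+(I-\Gamma_0A)\delta$. Also $\|(\Sigma+z_2I)^{-1/2}\Gamma_c\|\lesssim1$, because $\Gamma_cC_c\Gamma_c^T\preceq2\Sigma$. These identities and the table give Condition 1. In moderate dimensions $\Gamma_c=A^{-1}$ and $R_c=0$, so only the first and fourth rows enter.

*Condition 2.* Only high dimensions need proof. Let $\hat\Delta$ be half the difference of the whitened second-moment matrices of the points used in $\mathcal D$. It has mean $\Delta$, and its covariance operator has norm $\lesssim1/m$.

Up to a positive constant factor, which does not affect the rule, the contrast is $V=\mathrm{tr}(\hat A\hat\Delta)$ with $\hat A$ as in Lemma 4. Its mean is $t_j$. Its conditional variance given $\hat A$ has mean $\lesssim1$.

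For an independent copy $\hat A'$, let $\Xi$ contain the reference points of both. Lemma 4 gives $\hat A-\hat A'=\Pi_\Xi(\hat A-\hat A')\Pi_\Xi$, so by Lemma 3(ii),
$$
\mathrm{var}\{\mathrm{tr}(\hat A\Delta)\}\le E\big(\|\hat A-\hat A'\|_F^2\,\|\Pi_\Xi\Delta\Pi_\Xi\|_F^2\big)\lesssim ma^2.
$$
Lemma 1 yields $t_j^2\lesssim(1+ma^2)m/M$, which is Condition 2.

*Condition 3.* Write $\hat\Theta=B\hat\Delta B'^T$, where $B=M^{-1/2}O^TW\hat F$ and $B'=M^{-1/2}O^TW\hat F'$. Then $E(\hat\Theta\mid W)=\Theta$. By (3) and Lemma 4, $B$ and $B'$ have rank at most $p_0$ and norm $\lesssim1$ in $L^8$.

Split $\mathrm{cov}(\hat\Theta\mid W)=\mathcal C_1+\mathcal C_2$. Here $\mathcal C_1$ is the mean of the conditional covariance given $B$ and $B'$, and $\mathcal C_2$ is the covariance of $B\Delta B'^T$. Let $\mathcal C_1^{\rm diag}$ be the block of $\mathcal C_1$ belonging to the diagonal entries of $\hat\Theta$. With probability tending to one, simultaneously for all $r$ pilots,
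$$
\|\mathcal C_1\|\lesssim1/m,\qquad\|\mathcal C_1\|_F\lesssim1,\qquad\mathrm{tr}\,\mathcal C_1^{\rm diag}\lesssim1,\qquad\mathrm{tr}\,\mathcal C_2\lesssim a^2.
$$
Indeed, the conditional covariance has rank at most $p_0^2$ and norm $\lesssim\|B\|^2\|B'\|^2/m$, and its diagonal block has trace $\lesssim\|B\|_F^2\|B'\|^2/m$. The bound on $\mathcal C_2$ comes from Lemma 3(ii). Markov's inequality converts these bounds in mean into the statement above.

For the diagonal contrast, the covariance has Frobenius norm at most
$$
(\|\mathcal C_1\|\,\mathrm{tr}\,\mathcal C_1^{\rm diag})^{1/2}+\mathrm{tr}\,\mathcal C_2\lesssim m^{-1/2}+a^2.
$$
So this component rejects with probability tending to one unless $\sum_i\Theta_{ii}^2\lesssim\gamma$.

For the product contrast, let $\theta$ list the entries of $\Theta$, and put $\mathcal C=(\mathcal C_1+\mathcal C_2)/\lfloor M/m\rfloor$. With $\circ$ the entrywise product, the contrast has mean $\theta\circ\theta$ and covariance $\mathcal C\circ\mathcal C+2\,\mathcal C\circ(\theta\theta^T)$. Applying $\|A\circ A\|_F\le\|A\|\|A\|_F$ to each of the two parts of $\mathcal C$, and Hölder's inequality for Schatten norms to the second term, gives
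$$
\|\mathcal C\circ\mathcal C\|_F\lesssim\gamma^2,\qquad\|\mathcal C\circ(\theta\theta^T)\|_F\le\|\mathcal C\|\,\|\theta\circ\theta\|\lesssim\gamma\|\theta\circ\theta\|.
$$
So this component rejects with probability tending to one unless $\|\theta\circ\theta\|\lesssim\gamma$.

Suppose a pilot violated one of these two bounds with probability bounded away from zero along a further subsequence. Then at least one of the $r\to\infty$ independent pilots would do so with probability tending to one, and the test would reject with probability tending to one. Hence Condition 3 holds. ∎

### D. Proof of Theorem 4

Let $\kappa>0$ be a small absolute constant and $B$ a large integer depending on $\epsilon$. Put
$$
n_1=\lfloor n/(2B)\rfloor,\qquad p=2n_1,\qquad d_1=\min(d,n_1),\qquad\rho^2=\kappa^2/(n_1d_1).
$$
For signs $\sigma_1,\dots,\sigma_{d_1}$, let $\Delta=\mathrm{diag}(\rho\sigma_1,\dots,\rho\sigma_{d_1},0,\dots,0)$. Let $\Sigma=\mathrm{diag}(s,s^2,\dots,s^d)$, and take centred populations with covariances $\Sigma(I\pm\Delta)$.

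*These pairs are $n$-detectable when $s$ is small.* Form $B$ batches, each with $n_1$ centred points per sample. In one batch, let $W$ be the $p\times d_1$ matrix of the first $d_1$ whitened coordinates, and let $G$ be the diagonal matrix of labels $\pm1$. Let $\Lambda$ be the likelihood ratio with respect to $\Delta=0$, and put $S=\mathrm{tr}(\Delta W^TGW)/2$. Direct calculation gives
$$
E_0S^2=E_0(\Lambda S)=\kappa^2,\qquad E_0\Lambda^2=(1-\rho^2)^{-n_1d_1}=1+\kappa^2+O(\kappa^4).
$$
Thus $\|\Lambda-1-S\|_2=O(\kappa^2)$.

Let $q_1,\dots,q_{d_1}$ be the Gram–Schmidt orthonormalization of the columns of $W$. Under the null law they form a uniform frame, independent of the triangular factor. Bartlett's decomposition gives
$$
\tilde S=E_0(S\mid q_1,\dots,q_{d_1})=\frac12\sum_i\theta_i\,q_i^TGq_i,\qquad\theta_i=(p-i+1)\Delta_{ii}+\sum_{j>i}\Delta_{jj}.
$$
Here $|\theta_i|\ge p\rho/2$. The fourth moments of a uniform frame, with $d_1\le p/2$, give
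$$
E_0\tilde S^2=\frac{p}{2(p-1)(p+2)}\Big\{\sum_i\theta_i^2-\frac1p\Big(\sum_i\theta_i\Big)^2\Big\}\ge c\kappa^2.
$$
Since $\|\tilde S\|_4\le\|S\|_4\le3\kappa$, Hölder's inequality gives $E_0|\tilde S|\ge c'\kappa$. For small $\kappa$, the mean of $\mathrm{sign}(\tilde S)$ under the alternative is therefore at least $c'\kappa-O(\kappa^2)\ge2c_1$, where $c_1>0$ is absolute.

The Gram matrix of the batch is $\sum_js^jw_jw_j^T$, where the whitened columns $w_j$ have a law free of $s$. For $i\le d_1$, the sum of its first $i$ terms has least nonzero eigenvalue of order $s^i$, and the remainder is $O(s^{i+1})$. As $s\to0$, its leading $d_1$ eigenvectors thus converge almost surely, up to sign, to $q_1,\dots,q_{d_1}$.

Compute $\mathrm{sign}(\tilde S)$ from these eigenvectors, and set it to zero if any of their eigenvalues is not simple. This is a distance statistic. It changes sign when the samples are exchanged, so it is symmetric whenever $P=Q$. Since $\tilde S\ne0$ almost surely, for small $s$ its mean is at least $c_1$ under each of the finitely many alternatives. Reject when its sum over the batches exceeds $Bc_1/2$. By Hoeffding's inequality, both error probabilities are at most $\epsilon$ for large $B$.

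*No single test detects them all with fewer observations.* Give the signs $\sigma_j$ the uniform distribution. With $N$ observations per sample, the chi-squared divergence of the mixture from the law with both populations $N(0,\Sigma)$ satisfies
$$
1+\chi^2=E\prod_{j\le d_1}(1-\rho^2\sigma_j\sigma_j')^{-N}\le\exp(N\rho^4d_1)\cosh(N\rho^2)^{d_1}\le\exp\{2\kappa^4N^2/(n_1^2d_1)\}.
$$
Level $\epsilon$ and power $1-\epsilon$ require $\chi^2\ge4(1-2\epsilon)^2$. Hence $N\ge c''n_1d_1^{1/2}$, which proves the theorem. ∎

## References

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S. & Suresh, A. (2012). Competitive classification and closeness testing. *Proc. 25th Conf. Learning Theory*, 22.1–22.18.

Bubeck, S., Ding, J., Eldan, R. & Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Struct. Algor.* **49**, 503–532.

Cai, T. T. & Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

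Chen, H. & Friedman, J. H. (2017). A new graph-based two-sample test for multivariate and object data. *J. Am. Statist. Assoc.* **112**, 397–409.

Chen, S. X. & Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38**, 808–835.

Eldan, R. & Mikulincer, D. (2020). Information and dimensionality of anisotropic random geometric graphs. In *Geometric Aspects of Functional Analysis*. Springer.

Gao, H. & Shao, X. (2023). Two sample testing in high dimension via maximum mean discrepancy. *J. Mach. Learn. Res.* **24**. arXiv:2109.14913.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. & Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* **13**, 723–773.

Hagrass, O., Sriperumbudur, B. K. & Li, B. (2024). Spectral regularized kernel two-sample tests. *Ann. Statist.* **52**. arXiv:2212.09201.

Halko, N., Martinsson, P. G. & Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* **53**, 217–288.

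Ingster, Y. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kong, W. & Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

Li, J. & Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* **40**, 908–940.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Ramdas, A., Reddi, S. J., Póczos, B., Singh, A. & Wasserman, L. (2015). Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.

Song, H. & Chen, H. (2024). Generalized kernel two-sample tests. *Biometrika* **111**. arXiv:2011.06127.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yan, J. & Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* **110**. arXiv:2201.00073.
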